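# Exact global curvature stalls on square matrix factorization from Gaussian initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Global curvature is the curvature of a neural network averaged over an ensemble of initializations. In practice it is estimated from one model. We ask what is gained by removing the estimation error, and find that training can fail entirely. Consider a two-layer linear network with square loss, whitened inputs, equal input and output dimensions, and i.i.d. Gaussian initialization. For every teacher, width and bounded learning-rate schedule, preconditioning by the inverse square root of the exact global gradient covariance sends almost every model to a non-stationary point. The same holds for any sequence of preconditioners that is shared by the ensemble, respects the orthogonal symmetries of the loss, and keeps the mean step length bounded. Only $o(\log(1/\eta))$ terms of such a sequence can have norm at least $\eta$, and this bound is sharp. Breaking the symmetry between the two layers restores convergence, if the width is at least the output dimension. With four or more linear layers and a zero teacher, no shared preconditioners can bring the mean loss below a positive floor, even with momentum.

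## 1. Introduction

Second-order optimizers need a curvature matrix that is both informative and cheap to invert. Bernacchia (2025) obtains one by averaging over an ensemble of randomly initialized models. This *global* curvature inherits the symmetries of the network, and is therefore described by a small number of factors. On a quadratic loss with isotropic initialization, preconditioning with it gives a convergence rate that does not depend on the Hessian.

The resulting optimizer, SymO, estimates the factors from a single model. That study treats the ensemble average as the ground truth, measures the error of the estimate, and reduces it with momentum. Three improvements suggest themselves: average over more models, use another curvature matrix, or tune the learning-rate schedule. How far can they go?

We show that they share an obstruction, which is absent for quadratic losses. The gradient of a network with two or more linear layers grows faster than linearly, so each update stretches the tails of the ensemble. A shared preconditioner can keep the mean step bounded only by shrinking rapidly, and it then stops the typical models too.

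Exploding moments are well known for Euler schemes with a constant step (Mattingly et al., 2002; Hutzenthaler et al., 2011). Here the steps are matrices and need not be constant, monotone or positive, so later steps might repair the damage done by earlier ones. Ruling this out is the main technical task. Appendix A reviews related work.

Our contributions are:

- For square matrix factorization from Gaussian initialization, we prove that every symmetric shared preconditioner with bounded mean step has summable norms, and that almost every model stops at a non-stationary point. Our bound on the number of steps of a given size is sharp.
- On the same problem, exact SymO fails for every bounded learning-rate schedule. For geometric schedules, its curvature is doubly exponentially large at infinitely many steps.
- For linear networks and shared preconditioners that may break the symmetry, we find a threshold in depth. With two or three layers, and no hidden layer narrower than the output, the mean loss can be made arbitrarily small for every teacher. With four or more layers, this is impossible for the zero teacher.

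## 2. Background

Section 2.1 defines the optimizers that we study. Section 2.2 describes their structure in linear networks.

### 2.1. Shared and global preconditioners

Throughout, parameters are initialized and updated by

$$
\theta_0\sim\mathcal N(0,\sigma^2 \mathrm I_p),\qquad \theta_{t+1}=\theta_t-M_t\nabla\mathcal L(\theta_t), \tag{1}
$$

where $\sigma>0$ and the learning rate is absorbed into $M_t$. Expectations are over $\theta_0$. Unmarked norms are Euclidean or operator norms.

We call $(M_t)$ **shared** if it is deterministic. It may depend on the data and on the law of $\theta_t$, but not on the individual model. We call it **global** if, in addition, each $M_t$ commutes with every orthogonal $G$ such that $\mathcal L\circ G=\mathcal L$.

Ensemble averaging produces global preconditioners. If $M_0,\dots,M_{t-1}$ are global, the map $\theta_0\mapsto\theta_t$ commutes with $G$, so the law of $\theta_t$ is invariant. Hence the gradient covariance $\Sigma_t=\operatorname{Cov}\nabla\mathcal L(\theta_t)$, the mean Hessian, and all matrix functions of them commute with $G$ (Bernacchia, 2025, Lemma 2.4 and Appendix H). By **exact SymO** we mean

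$$
M_t=\alpha_t\Sigma_t^{-1/2},\qquad \alpha_t>0, \tag{2}
$$

which is the algorithm defined by Equations (1)–(4) of that paper.

**Assumption 2.1.** The mean step is bounded: there is $B\ge e$ such that $\mathbb E\|\theta_{t+1}-\theta_t\|\le B$ for all $t$.

This holds, for example, whenever $\mathbb E\|\theta_t\|$ stays bounded.

### 2.2. Invariant axes of linear networks

A linear network with $L\ge2$ layers, teacher $A$ and input covariance $S\succ0$ has loss

$$
\mathcal L(\theta)=\tfrac12\big\|(W_L\cdots W_1-A)S^{1/2}\big\|_F^2,\qquad W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}. \tag{3}
$$

**Square matrix factorization** is the case $L=2$, $S=\mathrm I$, $d_0=d_2=d$, with arbitrary $A$ and $d_1$. Our main theorem uses only the following property.

**Assumption 2.2.** The gradient is a polynomial map of degree $q\ge2$ with $\nabla\mathcal L(0)=0$. The sequence $(M_t)$ is shared. There are unit vectors $e_1,\dots,e_J$, called axes, and polynomials $g_j$ of degree $q$, such that

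$$
\nabla\mathcal L(xe_j)=g_j(x)e_j,\qquad M_te_j=m_{t,j}e_j,\qquad \|M_t\|=\max_j|m_{t,j}|.
$$

**Lemma 2.3.** *Assumption 2.2 holds in each of the following cases:*

*(a) square matrix factorization with any global preconditioners, with $q=3$ and $J=2d$;*

*(b) any linear network with $S=\mathrm I$ and shared scalar preconditioners, with $q=2L-1$ and $J=1$.*

Appendix B contains the proof. Case (a) uses a symmetry that exchanges the two layers. The exact ensemble average inherits this symmetry whether or not the user imposes it.

## 3. Results

We first state the general obstruction and then apply it to SymO. Finally, we allow preconditioners that break the symmetry.

### 3.1. Global preconditioners with bounded mean step stall

Let $\mu_k>0$ be the minimum of $1$ and the absolute values of the first $k$ nonzero terms of each sequence $(m_{t,j})_{t\ge0}$. If a sequence has fewer nonzero terms, we use all of them.

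**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(a) For every $\varepsilon>0$ there are constants $k,C$, depending only on $\varepsilon$, $\sigma$, the loss and its axes, such that for all $u\ge0$*

$$
\sum_{t\ge0}\min\big(1,e^u\|M_t\|\big)\le\varepsilon u+C\Big(1+\log\frac1{\mu_k}+\log\log B\Big). \tag{4}
$$

*In particular, $\#\{t:\|M_t\|\ge e^{-u}\}=o(u)$ as $u\to\infty$, and $\sum_t\|M_t\|<\infty$.*

*(b) Almost surely, $\theta_t$ converges to a point $\theta_\infty$ with $\nabla\mathcal L(\theta_\infty)\ne0$.*

The proof, in Appendix C, compares two estimates. Along an axis, the range of the ensemble grows doubly exponentially with the number of large steps, and the remaining steps cannot undo this growth. On the other hand, a bounded mean step limits the range, even though an axis has probability zero. The usual polynomial inequalities do not suffice for the second estimate, because arbitrarily small steps raise the degree of $\theta_0\mapsto\theta_t$. We prove an inequality in which small steps count only in proportion to their size.

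The rate $o(u)$ cannot be improved.

**Proposition 3.2.** *For any loss (3) and any function $\omega(u)=o(u)$, there is a positive scalar schedule that satisfies Assumption 2.1 and has $\#\{t:\|M_t\|\ge e^{-u}\}\ge\omega(u)$ for arbitrarily large $u$.*

*Remark.* Gradient descent with a suitable constant step trains wide linear networks with high probability (Du & Hu, 2019). This is consistent with Theorem 3.1, because rare runs make its mean step unbounded. Exact SymO normalizes the mean square step, so those rare runs determine the step size of all the others.

### 3.2. Exact SymO

For square matrix factorization, $\Sigma_t$ is scalar on each of $2d$ fixed subspaces (Appendix B). We denote these scalars by $\lambda_{t,1},\dots,\lambda_{t,2d}$.

**Corollary 3.3.** *Run exact SymO on square matrix factorization, with $\sup_t\alpha_t<\infty$.*

*(a) Every $\Sigma_t$ is finite and positive definite. Almost surely, $\theta_t$ converges to a non-stationary point.*

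*(b) If $\alpha_t=\alpha\beta^t$ with $\alpha\le\frac12$ and $\frac12\le\beta\le1$, then, for a constant $C$ independent of $\alpha$ and $\beta$,*

$$
\mathbb E\min\Big(1,\sup_{t}\|\theta_t-\theta_0\|\Big)\le C\alpha\log\frac1\alpha .
$$

*(c) If $\alpha_t=\alpha\beta^t$ with $0<\beta\le1$, then for each $j$ we have $\lambda_{t,j}>26^{3^t}$ for infinitely many $t$. In contrast, the empirical second moment of the gradient over $N_t\le5^{3^t}$ samples of $\theta_t$ has norm $o(26^{3^t})$ almost surely.*

*(d) Suppose $\sum_t\alpha_t<\infty$. Train $N$ independently initialized models together, replacing $\Sigma_t$ by the mean of their single-model estimates (Bernacchia, 2025, Equations (37)–(39)), with a pseudoinverse if necessary. The limit $\theta_\infty^{(N)}$ of the first model satisfies*

$$
\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \mathbb P\big(\|\nabla\mathcal L(\theta^{(N)}_\infty)\|\le\delta\big)=0 .
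$$

Appendix D contains the proof. By (b), a small constant learning rate leaves a typical model near its initialization forever. By (c), reducing the number of factors does not make them easy to estimate by sampling. By (d), the failure also appears in sufficiently large finite ensembles.

Damping and a moving average of the factors do not change the almost sure failure in (a). They replace $\Sigma_t$ by a matrix that commutes with the symmetries and dominates a fixed multiple of $\Sigma_t$. Both assumptions of Theorem 3.1 then still hold.

### 3.3. Breaking the symmetry

Some shared preconditioners are not ensemble averages. For example, one may train a single layer. This helps up to depth three.

**Theorem 3.4.** *Consider the loss (3) with any $S\succ0$.*

*(a) Let $L\in\{2,3\}$, and let all hidden widths be at least $d_L$. For every $A$ and $\delta>0$, there is a finite shared sequence of positive semidefinite preconditioners with $\mathbb E\mathcal L(\theta_T)\le\delta$. For $L=2$, one infinite sequence satisfies Assumption 2.1 and gives $\mathcal L(\theta_t)\to0$ almost surely and in mean.*

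*(b) Let $L\ge4$ and $A=0$, with any widths. Let $\theta_{t+1}=\theta_0-\sum_{s\le t}M_{t,s}\nabla\mathcal L(\theta_s)$, where the $M_{t,s}$ are arbitrary deterministic matrices. Then, for every $T$,*

$$
\mathbb E\mathcal L(\theta_T)\ \ge\ \frac1{L-1}\Big(\cos\frac{\pi}{L-1}\Big)^{L+p/2}\ \mathbb E\mathcal L(\theta_0). \tag{5}
$$

Appendix E contains the proof. Part (a) shows that the symmetry requirement in Lemma 2.3(a) is essential to the obstruction. Part (b) includes momentum and requires neither symmetry nor a bounded mean step.

## 4. Discussion

On square matrix factorization from Gaussian initialization, improving the estimate of global curvature leads to an optimizer that does not train. No other ensemble-averaged preconditioner in update (1) avoids this while keeping the mean step bounded. Our results do not contradict the experiments of Bernacchia (2025), since a single-model estimate depends on the model and is not shared. They show that closeness to the exact ensemble average cannot, by itself, justify such an estimate.

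The scope of the results is limited in several ways. They use Gaussian tails and polynomial losses, so they do not cover bounded initializations or Tanh and ReLU activations. Corollary 3.3 does not cover the rectangular, non-whitened problem of the original experiments. Its constants depend on the network size, and part (d) does not say how large $N$ must be. The floor (5) is small for wide networks and is proved only for the zero teacher.

Averages that ignore rare models, such as trimmed covariances, need not satisfy Assumption 2.1. Whether they give a convergent form of global curvature remains open.

## Impact statement

This is a theoretical study of optimization algorithms, and we foresee no direct societal impact.

## A. Related work

Bernacchia (2025) analyzes the convergence of exact SymO for a quadratic loss. Artemev et al. (2026) replace the ensemble by the symmetry orbit of one model and recover Shampoo and Muon. Their preconditioners are not shared, so our obstruction does not apply to them.

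The closest results come from numerical analysis. Mattingly et al. (2002) and Hutzenthaler et al. (2011) prove moment divergence of Euler schemes with superlinear drift. The idea that doubly exponential growth outweighs a small probability is taken from the latter. Both use a constant step within each run, and their conclusions concern moments or rare paths. Theorem 3.1 allows arbitrary schedules and draws a conclusion about almost every path. Dos Reis et al. (2022) observe numerically that one diverging particle can make an interacting system diverge. In our setting, rare models make the others stop.

Shamir (2019) and Hu et al. (2020) prove that gradient descent from Gaussian initialization can take a time exponential in the depth of a narrow linear network. Theorem 3.4(b) concerns the mean loss, and holds for all times, widths and shared preconditioners. Its use of residual polynomials follows average-case analyses of quadratic problems (Pedregosa & Scieur, 2020; Cunha et al., 2022). Its proof makes quantitative the classical argument behind Krein's (1945) criterion for indeterminate moment problems. Our axes are the balanced modes of Saxe et al. (2014).

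## B. Proof of Lemma 2.3

**(a)** An orthogonal change of parameters makes $A=\operatorname{diag}(s_1,\dots,s_d)$. Let $a_i$ be the columns of $W_1$ and $b_i$ the rows of $W_2$. Then

$$
\mathcal L=\tfrac12\sum_{i,l}(b_i\cdot a_l-s_i\delta_{il})^2 .
$$

The following orthogonal maps preserve the loss:

1. negating $(a_i,b_i)$ for one $i$;
2. exchanging $a_i$ and $b_i$ for all $i$;
3. applying one element of $\mathrm O(d_1)$ to all these vectors.

Let $E_i^\pm$ be the subspace where $b_i=\pm a_i$ and all other vectors vanish. These $2d$ orthogonal subspaces are the joint eigenspaces of the maps 1 and 2, so a global $M_t$ preserves each of them. By 3, it is scalar on each. The same applies to $\Sigma_t$.

Choose a unit vector $e_i^\pm\in E_i^\pm$. At $xe_i^\pm$ the residual $W_2W_1-A$ is diagonal, with $i$-th entry $\pm x^2/2-s_i$. Therefore

$$
\nabla\mathcal L(xe_i^\pm)=(x^3/2\mp s_ix)\,e_i^\pm . \tag{6}
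$$

**(b)** Choose unit vectors $v_\ell\in\mathbb R^{d_\ell}$ with $Av_0=sv_L$ and $A^Tv_L=sv_0$. On the line $W_\ell=yv_\ell v_{\ell-1}^T$, the gradient in layer $\ell$ is $y^{L-1}(y^L-s)v_\ell v_{\ell-1}^T$. This line is an axis. ∎

## C. Proof of Theorem 3.1 and Proposition 3.2

Write $\theta_t=P_t(\theta_0)$, $\Delta_t=P_{t+1}-P_t$ and $\eta_t=\|M_t\|$. Choose $c_0\ge1$ such that

$$
\|\nabla\mathcal L(z)\|\le c_0\max(1,\|z\|)^q\qquad\text{for all }z\in\mathbb C^p.
$$

For a fixed horizon $T$, define

$$
\nu(u)=\sum_{t<T}\min(1,e^u\eta_t).
$$

We use two classical facts.

- *Chebyshev's bound.* A monic real polynomial of degree $D\ge1$ has maximum modulus at least $2(\ell/4)^D$ on an interval of length $\ell$.
- *The three-lines theorem.* Suppose an entire vector-valued function has norm at most $H$ on $\mathbb R$, and at most $H'\ge H$ on $|\operatorname{Im}w|\le\delta$. Then its norm is at most $H^{1-s}H'^s$ on $|\operatorname{Im}w|\le s\delta$, for $0\le s\le1$.

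### C.1. An upper bound on the range

**Lemma C.1.** *Let $R\ge1$ and $K=\max\{\|P_t(\theta)\|:t\le T,\ \|\theta\|\le R\}$. Suppose that Assumption 2.1 holds and that $\eta_t\le K^2$ for $t<T$. Then*

$$
\log K\le C_1\big(R^2+\log B+\nu(2q\log K)\big),
$$

*where $C_1$ depends only on the loss and $\sigma$.*

*Proof.* We may assume $K\ge\max(2R,c_0,e)$, since otherwise the claim holds for large $C_1$. Put $v=\nu(2q\log K)$. Let $H$ be the maximum of $\|\Delta_t(\theta)\|$ over $t<T$ and $\|\theta\|\le R$.

On this ball, $\|\Delta_t\|\le\min(H,\eta_tK^{2q})$. Summing over $t$ gives $K\le R+v\max(1,H)$. If $H\le1$, then $K\le2v$ and we are done. We therefore assume

$$
H>1,\qquad K\le2vH. \tag{7}
$$

Fix $a,b$ in the ball, and define the entire functions

$$
f_t(w)=P_t\Big(\frac{a+b}2+\frac{a-b}2\cos w\Big).
$$

They have norm at most $K$ on $\mathbb R$. We construct decreasing widths $\delta_t$ such that $\|f_t\|\le K^2$ on $|\operatorname{Im}w|\le\delta_t$. We can take $\delta_0=1$, because $R+R\cosh1\le K^2$. On the strip of width $\delta_t$,

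$$
\|f_{t+1}\|\le K^2+c_0\eta_tK^{2q}\le K^{2+\gamma_t},\qquad \gamma_t=\frac{\log(1+\eta_tK^{2q})}{\log K}.
$$

The three-lines theorem allows $\delta_{t+1}=\delta_t/(1+\gamma_t)$. Since $\eta_t\le K^2$, we have $\gamma_t\le(2q+3)\min(1,\eta_tK^{2q})$. Hence

$$
\delta_T\ge e^{-(2q+3)v}.
$$

Now choose $t$ and $a$ with $\|\Delta_t(a)\|=H$, and put $f=f_{t+1}-f_t$. Its norm is at most $H$ on $\mathbb R$ and at most $2K^2$ on the strip of width $\delta_T$. It is therefore at most $eH$ on the strip of width $\delta=\delta_T/\log(2K^2)$. Cauchy's estimate gives $\|f'\|\le eH/\delta$ on $\mathbb R$, so $\|f(w_0)\|\ge H/2$ at $w_0=\delta/(2e)$. Equivalently,

$$
\|\Delta_t(a+\tau(b-a))\|\ge H/2,\qquad \tau=\sin^2(w_0/2)\ge(w_0/\pi)^2 .
$$

The number $\tau$ does not depend on $b$. As $b$ varies, these points fill a ball of radius $\tau R$ inside the original ball. Its Gaussian measure is at least $\tau^pe^{-CR^2}$, so $B\ge\frac12H\tau^pe^{-CR^2}$. Together with (7), this gives

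$$
\log K\le C'(R^2+\log B+v+\log\log K).
$$

Finally, $C'\log\log K\le\frac12\log K+C''$. ∎

### C.2. A lower bound on the range

The *reach* of a compact interval containing $0$ is the largest absolute value of its points. The map $x\mapsto x-mg_j(x)$ fixes $0$, so it sends such an interval to another one.

**Lemma C.2.** *There are constants $c\in(0,1]$ and $C_2\ge1+\log(1/c)$ with the following property. If an interval has reach at least $Y\ge1$, then for every $j$ and $m\in\mathbb R$ the reach $Y'$ of its image satisfies*

$$
Y'\ge c|m|Y^q, \tag{8}
$$

$$
\log Y'\ge\log Y-C_2\min(1,|m|Y^{q-1}). \tag{9}
$$

*Proof.* The interval contains $[0,Y]$ or $[-Y,0]$. Chebyshev's bound on that segment gives (8). Put $z=|m|Y^{q-1}$. If $c_0z\le\frac12$, evaluation at the nonzero endpoint gives $Y'\ge Y(1-c_0z)\ge Ye^{-2c_0z}$. Otherwise, (8) gives $Y'\ge cY/(2c_0)$, while $\min(1,z)\ge1/(2c_0)$. In both cases (9) holds for large $C_2$. ∎

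Let $Y_{t,j}$ be the reach of $P_t([-R,R]e_j)$, viewed as an interval on axis $j$. Clearly $Y_{t,j}\le K$. We will use the following consequence of (9). If $\log Y_{s,j}\ge h$ and $h\ge C_2\nu((q-1)h)$, then

$$
\log Y_{t,j}\ge h-C_2\nu((q-1)h)\qquad\text{for }s\le t\le T. \tag{10}
$$

Indeed, the numbers $h_t=h-C_2\sum_{s\le i<t}\min(1,\eta_ie^{(q-1)h})$ lie in $[0,h]$. Applying (9) with $Y=e^{h_t}$ shows inductively that $\log Y_{t,j}\ge h_t$.

### C.3. Proof of Theorem 3.1(a)

We may assume $\varepsilon\le\min\{1,\,1/(4qC_1),\,1/(8qC_2)\}$. Put $\zeta=(5/4)^{1/(2J)}$, and choose an integer $k\ge1$ with

$$
2(1/\varepsilon+8C_2)\,q^{-k}\le\log\zeta. \tag{11}
$$

Since $\nu$ is continuous and bounded, $\nu(u)-\varepsilon u$ attains its maximum over $u\ge0$ at some $u_*$. With $n=\nu(u_*)$,

$$
u_*\le n/\varepsilon,\qquad \nu(u)\le n+\varepsilon(u-u_*)\quad\text{for all }u\ge0. \tag{12}
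$$

It suffices to bound $n$ by the second term of (4), uniformly in $T$. We may assume $n\ge Jk+1$.

*Step 1: many steps are large.* Call step $t$ large if $\eta_t\ge e^{-u_*-1}$. If the other steps contribute $n'$ to $\nu(u_*)$, they contribute $en'$ to $\nu(u_*+1)$. By (12), $(e-1)n'\le\varepsilon$, so there are at least $n-1$ large steps. Some axis $j_*$ therefore has $|m_{t,j_*}|\ge e^{-u_*-1}$ at no fewer than $(n-1)/J$ times $t<T$.

*Step 2: the first steps create a long tail.* Set

$$
h_*=\frac{u_*}{q-1},\qquad x_0=8C_2n,\qquad Y_*=\frac1{c\mu_k},\qquad R=Y_*\exp\frac{h_*+x_0}{q^k}.
$$

On any axis, a zero step leaves the reach unchanged. By (8), each of the first $k$ nonzero steps raises $Y_{t,j}/Y_*$ at least to the power $q$. Thus the reach stays at least $R$ until the $k$-th nonzero step, and immediately after that step $\log Y_{t,j}\ge h_*+x_0$.

*Step 3: the tail persists and grows.* Suppose that $\log Y_{s,j}\ge h_*+x$ for some $x\ge x_0$. By (12),

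$$
C_2\,\nu\big(u_*+(q-1)x\big)\le C_2n+C_2\varepsilon qx\le x/4 .
$$

By (10), $\log Y_{t,j}\ge h_*+3x/4$ for all $s\le t\le T$. If one of these steps has $|m_{t,j}|\ge e^{-u_*-1}$, then (8) gives

$$
\log Y_{t+1,j}\ge\log c-u_*-1+q\Big(h_*+\frac{3x}4\Big)\ge h_*+\frac{3x}2-C_2\ge h_*+\frac{5x}4 .
$$

On axis $j_*$, at least $(n-1)/J-k$ such steps follow the $k$-th nonzero step. Iterating,

$$
\log K\ge(5/4)^{(n-1)/J-k}=(5/4)^{-1/J-k}\,\zeta^{2n}. \tag{13}
$$

*Step 4: comparison.* Steps 2 and 3 show that $Y_{t,j}\ge1$ on every axis and for every $t\le T$. Hence (8) gives $\eta_t\le K/c\le K^2$, because $K\ge R\ge1/c$. Lemma C.1 applies.

By (12), $\nu(2q\log K)\le n+2q\varepsilon\log K$. Our choice of $\varepsilon$ then yields

$$
\log K\le2C_1(R^2+\log B+n).
$$

By (11) and (12), $R^2\le Y_*^2\zeta^n$. Combining these bounds with (13) and dividing by $\zeta^n$, we obtain

$$
\zeta^n\le C(\mu_k^{-2}+\log B).
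$$

Take logarithms, use (12), and let $T\to\infty$. This proves (4). The $o(u)$ bound follows because $\varepsilon$ is arbitrary, and summability follows from $u=0$. ∎

### C.4. Proof of Theorem 3.1(b)

List the nonzero norms in decreasing order, $\eta_{t_1}\ge\eta_{t_2}\ge\cdots$. By (4) with $\varepsilon=1$, we have $\eta_{t_i}\le Ce^{-i}$, where $C$ now depends on the schedule. The variable $V=\sum_i i^{-2}\|\Delta_{t_i}(\theta_0)\|$ has finite mean, so it is finite almost surely.

Put $Z=\max(e,\max_{t\le T}\|\theta_t\|)$. Splitting the sum at $i=q\log Z$,

$$
Z\le e+\|\theta_0\|+\sum_i\min(Vi^2,\,Cc_0e^{-i}Z^q)\le e+\|\theta_0\|+V(q\log Z)^3+2Cc_0 .
$$

This bounds $Z$ independently of $T$. The trajectory is thus bounded, and it converges because $\sum_t\eta_t<\infty$.

Let $\Lambda$ be a Lipschitz constant of the gradient on a ball containing the trajectory. Then

$$
\|\nabla\mathcal L(\theta_{t+1})\|\ge(1-\Lambda\eta_t)\|\nabla\mathcal L(\theta_t)\|.
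$$

By summability, the limit can be stationary only if $\nabla\mathcal L(\theta_t)=0$ for some finite $t$. On an axis, $\nabla\mathcal L\circ P_t$ is a composition of nonconstant polynomials, so it is not identically zero. Its zero set therefore has Gaussian measure zero, for each $t$. ∎

### C.5. Proof of Proposition 3.2

We build the schedule in blocks. Suppose it is defined up to time $s$, and let $D$ be the degree of $P_s$. Gaussian moment bounds give $\|\max(1,\|\theta_s\|)\|_{L^r}\le C_sr^{D/2}$ for $r\ge1$.

Append $n=\max(1,\lceil\omega(u)\rceil)$ steps of size $e^{-u}$. Put $\kappa=(c_0e^{-u})^{1/(q-1)}$ and $z_t=\kappa\max(1,\|\theta_t\|)$. Within the block,

$$
\kappa\|\Delta_t\|\le z_t^q,\qquad z_{t+1}\le2\max(z_t,z_t^q).
$$

Induction gives $z_{s+i}\le\max\{2^iz_s,(2^iz_s)^{q^i}\}$. With $y=2^nz_s$, it follows that $\kappa\|\Delta_t\|\le y^q+y^{q^n}$.

Since $n=o(u)$, for all sufficiently large $u$,

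$$
\|y\|_{L^{q^n}}\le C_s\kappa2^nq^{nD/2}\le\kappa^{1/2}\le1.
$$

Then $\mathbb E\|\Delta_t\|\le2\kappa^{q/2-1}\le2$ throughout the block. Repeat with values of $u$ tending to infinity. ∎

## D. Proof of Corollary 3.3

**(a)** Suppose that $M_0,\dots,M_{t-1}$ are defined and global. The gradient at step $t$ is a polynomial in $\theta_0$, so it has finite moments. Its mean is zero, because $-\mathrm I$ is a symmetry. Thus $\lambda_{t,j}=\mathbb E(e_j\cdot\nabla\mathcal L(\theta_t))^2$. This is positive, since the polynomial inside the square is nonzero on axis $j$. Hence $M_t$ is defined and global, and

$$
\mathbb E\|\Delta_t\|^2=\alpha_t^2\operatorname{tr}(\Sigma_t^{-1}\Sigma_t)=\alpha_t^2p. \tag{14}
$$

Both assumptions of Theorem 3.1 hold.

**(b)** Take $\varepsilon=1$, the corresponding $k$, and $B=e+\sqrt p$. For $t<k$, the polynomial $P_t$ has degree at most $3^k$, and by (14) its $L^2$ norm is at most $(\sigma+k)\sqrt p$. All norms on this finite-dimensional space of polynomials are equivalent, so $\lambda_{t,j}\le C$. Hence $\mu_k\ge\alpha/C'$.

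Equation (4) with $u=\log(1/\alpha)$ now gives $\sum_t\min(1,\eta_t/\alpha)\le C\log(1/\alpha)$. Together with (14), this shows that

$$
V=\sum_{t:\,\eta_t\ge\alpha}\|\Delta_t\|+c_0(1+\|\theta_0\|)^3\sum_{t:\,\eta_t<\alpha}\eta_t
$$

has mean at most $C\alpha\log(1/\alpha)$. If $V<1$, induction gives $\|\theta_t-\theta_0\|\le V$ for every $t$. Hence $\min(1,\sup_t\|\theta_t-\theta_0\|)\le V$ always.

**(c)** On axis $j$, the polynomial $P_T$ has degree $3^T$. Let $a_T$ be the modulus of its leading coefficient. By (6), $a_0=1$ and $a_{t+1}=\frac12\alpha_t\lambda_{t,j}^{-1/2}a_t^3$. Therefore

$$
3^{-T}\log a_T=O(1)-\frac16\sum_{t<T}3^{-t}\log\lambda_{t,j}.
$$

Take $R=3^{T/2}$. The $\eta_t$ are bounded, so Lemma C.1 applies for large $T$. Since $\nu\le T$, it gives $\log K=O(3^T)$. Chebyshev's bound gives $K\ge a_T(R/2)^{3^T}$. Consequently,

$$
\frac1T\sum_{t<T}3^{-t}\log\lambda_{t,j}\ge\log27-O(1/T),
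$$

which proves the first claim.

By (14), $\mathbb E\|\theta_t\|^2=O(t^2)$. By Markov's inequality and Borel–Cantelli, the sample mean of $\|\theta_t\|^2$ is eventually at most $t^4$, almost surely. The sample mean of $\|\theta_t\|^6$ is then at most $N_t^2t^{12}$. The empirical second moment of the gradient thus has trace at most $c_0^2(1+25^{3^t}t^{12})=o(26^{3^t})$.

**(d)** Let $F_t$ be the empirical second moment of the $N$ gradients. The estimate $\hat\Sigma_t$ is the least-squares projection of $F_t$ onto the matrices commuting with $\mathrm O(d_1)$ (Bernacchia, 2025, Appendix K). Its pseudoinverse belongs to that space, so

$$
\operatorname{tr}(\hat\Sigma_t^+F_t)=\operatorname{tr}(\hat\Sigma_t^+\hat\Sigma_t)\le p .
$$

By exchangeability, each model has mean square step at most $\alpha_t^2p$. Its limit therefore exists almost surely, and

$$
\mathbb E\|\theta_\infty^{(N)}-\theta_T^{(N)}\|\le\sqrt p\sum_{t\ge T}\alpha_t \tag{15}
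$$

for every $N$. The same bound holds for exact SymO.

For fixed $t$, the matrix $\hat\Sigma_t$ is a continuous function of the earlier preconditioners and of finitely many empirical moments of the initializations. The law of large numbers and induction give $\hat\Sigma_t\to\Sigma_t\succ0$ almost surely. Using the same initialization for the first model and for exact SymO, we get $\theta_T^{(N)}\to\theta_T$ for each $T$. By (15), $\theta_\infty^{(N)}\to\theta_\infty$ in probability. Part (a) completes the proof. ∎

## E. Proof of Theorem 3.4

**(a)** Train only the first layer, using

$$
W_1\leftarrow W_1-\eta_t\frac{\partial\mathcal L}{\partial W_1}S^{-1}.
$$

The matrix $U=W_L\cdots W_2$ is fixed and has full row rank almost surely. The residual $E_t=UW_{1,t}-A$ satisfies

$$
E_T=f_T(UU^T)E_0,\qquad f_T(s)=\prod_{t<T}(1-\eta_ts).
$$

For $L=2$, take $\eta_t=b/(t+1)$ with $b=1/(8\sigma^2)$. Then $f_T(s)\to0$ for every $s>0$. Since $|1-x|\le\max(1,x)$ for $x\ge0$, we also have $|f_T(s)|\le\max_m(bs)^m/m!\le e^{bs}$. All losses and step lengths are therefore dominated by $e^{2b\|\theta_0\|^2}$ times a fixed polynomial in $\|\theta_0\|$, which is integrable. This proves the claims for $L=2$.

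For $L=3$, the spectral theorem gives $\mathbb E\mathcal L(\theta_T)=\int f_T(x^2)^2\,d\pi(x)$. Here $\pi$ is the finite symmetric measure on $\mathbb R$ defined by

$$
\pi\{x:x^2\in I\}=\tfrac12\,\mathbb E\big\|\mathbf 1_I(UU^T)E_0S^{1/2}\big\|_F^2 .
$$

It has no atom at $0$. It also satisfies $\int e^{b|x|}d\pi<\infty$, because $\|U\|\le\|\theta_0\|^2$.

Polynomials are dense in $L^2$ of any finite measure on $\mathbb R$ with an exponential moment. Apply this classical fact to $\pi$ plus a unit mass at $0$, and approximate the indicator of $\{0\}$. Taking the even part and normalizing gives a polynomial $f$ with $f(0)=1$ and $\int f(x^2)^2d\pi\le\delta$.

Write $f(s)=\prod_t(1-s/z_t)$ and choose $\eta_t=1/|z_t|$. For $s\ge0$ we have $\big|1-s/|z_t|\big|\le|1-s/z_t|$, so this schedule has mean loss at most $\delta$.

**(b)** Write $\theta_0=\rho\xi$, where $\rho\sim\chi_p$ is independent of $\xi$ and $\|\xi\|=\sigma$. Since $A=0$, the gradient is homogeneous of degree $2L-1$. For fixed $\xi$, induction shows that $\theta_t=\rho\,Q_t(\rho^{2L-2})$, where $Q_t$ is a polynomial with $Q_t(0)=\xi$.

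Each entry of $W_L\cdots W_1S^{1/2}$ at step $T$ therefore equals $\rho^Lh(\rho^{L-1})$ for an even real polynomial $h$. At step $0$, the same entry equals $\rho^Lh(0)$. Put

$$
r=p+2L,\qquad\gamma=\frac2{L-1}<1,\qquad\kappa=\cos\frac{\pi\gamma}2,\qquad w(x)=|x|^{r\gamma/2-1}e^{-|x|^\gamma/2}.
$$

The substitution $|x|=\rho^{L-1}$ gives

$$
\frac{\mathbb E[\rho^{2L}h(\rho^{L-1})^2]}{\mathbb E[\rho^{2L}]}=\frac{I}{(L-1)2^{r/2}\Gamma(r/2)},\qquad I=\int_{\mathbb R}h^2w\,dx . \tag{16}
$$

We bound $I$ from below, assuming $h(0)\ne0$. For $z=Xe^{i\varphi}$ with $0<\varphi<\pi$, let $\mathsf P_z$ be the Poisson measure on $\mathbb R$. Its density is at most $1/(\pi X\sin\varphi)$. The Poisson formula gives

$$
\int\log|x|\,d\mathsf P_z=\log X,\qquad\int|x|^\gamma d\mathsf P_z=\frac{\operatorname{Re}(-iz)^\gamma}{\kappa}\le\frac{X^\gamma}\kappa .
$$

For any polynomial, $\log|h(z)|^2\le\int\log|h|^2\,d\mathsf P_z$. Write $h^2=(h^2w)/w$ and apply Jensen's inequality to the first factor:

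$$
\log|h(z)|^2\le\log\frac{I}{\pi X\sin\varphi}-\Big(\frac{r\gamma}2-1\Big)\log X+\frac{X^\gamma}{2\kappa}.
$$

Now average over $\varphi$. The function $\log|h|$ is subharmonic and invariant under conjugation, and the mean of $\log\sin\varphi$ is $-\log2$. Choosing $X^\gamma=r\kappa$, we obtain

$$
I\ge\frac\pi2\Big(\frac{r\kappa}e\Big)^{r/2}h(0)^2 .
$$

Since $r\ge12$, Stirling's bound gives

$$
2^{r/2}\Gamma(r/2)\le\sqrt{4\pi/r}\;e^{1/(6r)}(r/e)^{r/2}\le\frac\pi2(r/e)^{r/2}.
$$

The ratio (16) is thus at least $\kappa^{r/2}h(0)^2/(L-1)$. Summing over the entries and averaging over $\xi$ proves (5). ∎
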